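# Computing with recursive codes without decoding them: unification at fixed size and a hierarchy of limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive network of fixed size can encode any finite set of terms, but decoding takes exponentially many neurons in the height. We ask what can be computed from the codes directly.

First, every loop-free program of $r$ instructions that compare, split and concatenate the bracket words of two terms can be run on their codes by logistic networks with $2^{O(r)}$ neurons, however large the terms are. The exponential dependence on $r$ is necessary. In particular, networks of fixed size unify terms with a bounded number of variable occurrences. The alphabet is finite, precision is unlimited, and the weights depend on the finite set of terms considered.

Second, the VC dimension, from which the decoding bound is derived, is not the only obstacle, even for finite-state tasks. For every $j$ we give a regular relation of bounded VC dimension whose sign-rank on words of length $n$ is $\Theta(\log^{(j)}n)$, the $j$-fold iterated logarithm. No piecewise polynomial readout of fixed size decides any of these relations for all $n$, whatever encoder is used.

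**Keywords:** Recursive networks, holistic computation, unification, regular relations, VC dimension, sign-rank

## 1 Introduction

Distributed representations of trees were introduced with a computational goal. Pollack [16] suggested that inference might be carried out on the vectors themselves, without taking the trees apart. Chalmers [6] trained networks to transform encoded sentences, and Stolcke and Wu [20] trained them to match encoded trees. Such processing is called *holistic*. These experiments concern small structures and leave open how a network must grow with its data.

Hammer [12] settled this question for the two ends of the architecture. Over a finite alphabet, a fixed number of neurons suffices for encoding. A decoder for all binary trees of height $T$ needs $2^{\Omega(T)}$ neurons, because it gives rise to a function class of large VC dimension. The feedforward part in between is covered there by universal approximation, with a size that grows with the data. The difficulty appears when a task involves two structures that were encoded separately, such as a query and a stored fact. Neither encoder sees the other input, and a small readout cannot decode either of them.

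Two questions follow. Can a readout of fixed size do substantial symbolic work? And is a large VC dimension the only thing that can prevent it?

We answer the first question positively. For a general class of symbolic programs, the cost is exponential in the number of *instructions* and independent of the height of the data. One instruction can reach arbitrarily deep into a term. This yields unification, including the occurs check, for terms with a bounded number of variable occurrences. As in the encoding results of [12], the architecture is fixed, while the weights depend on the finite set of terms and precision is unlimited.

The closest earlier theorem is due to Göös, Harms, Imbach and Sokolov [10]. They show that Hamming distance at most a constant is decided by an inner product in a dimension independent of the word length, using the sparsity of the difference of two close words. Unifiable terms may differ in arbitrarily many places, and subterms at unknown depths have to be extracted and substituted. We therefore use a different method.

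We answer the second question negatively. For general relations, bounded VC dimension is known not to imply bounded embedding dimension [2,4]. One might expect finite-state relations to behave better. For comparison, the communication complexity of regular languages has only finitely many growth rates in the standard models [21]. We show that regular relations of bounded VC dimension have infinitely many growth rates of embedding dimension, and determine an infinite sequence of them up to constant factors. The simplest of these relations also gives an explicit family of matrices of unbounded sign-rank on which the three lower bound methods examined by Hatami, Hatami, Pires, Tao and Zhao [13] all fail.

Section 2 defines the networks and programs, and Section 3 provides two capacity bounds. Sections 4 and 5 state and discuss the positive and the negative results. The proofs are in the appendix.

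## 2 Network dynamics

Let $\Sigma$ be a finite set of symbols with fixed arities at most $k$. Some symbols of arity zero are designated as variables. A term is regarded as a $k$-tree by filling missing arguments with the empty tree $\perp$. Following [12], a feedforward network $f$ and an initial context $y$ define the encoding

$$f^{\rm enc}(\perp)=y,\qquad f^{\rm enc}(a(t_1,\dots,t_k))=f\big(a,f^{\rm enc}(t_1),\dots,f^{\rm enc}(t_k)\big).$$

A network is *logistic* if each neuron has either the logistic or the identity activation. Words correspond to $k=1$.

**Definition 1** *Let $R$ be a binary relation and $X$ a finite set of terms. A holistic network for $R$ on $X$ consists of an encoder $f$ and a feedforward readout $h$ such that, for $s,t\in X$, the number $h(f^{\rm enc}(s),f^{\rm enc}(t))$ is positive if $(s,t)\in R$ and negative otherwise. Its size is the number of neurons of $f$ and $h$.*

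*The sign-rank of $R$ on $X$ is the least $D$ for which there are maps $\varphi,\psi:X\to\mathbb R^D$ such that $\langle\varphi(s),\psi(t)\rangle$ has these signs.*

To describe symbolic operations, write a term as its *bracket word*

$$w(a(t_1,\dots,t_k))=a\,w(t_1)\cdots w(t_k)\,\bar a,$$

where $w(\perp)$ is empty. Let $A$ be a finite alphabet containing all letters $a$ and $\bar a$.

**Definition 2** *A program starts with two registers holding $w(s)$ and $w(t)$ and executes a fixed sequence of instructions. Each instruction reads earlier registers and writes words over $A$ to new ones. The instructions are:*

1. *Write a fixed word.*
2. *Given $u,v$, write $uv$.*
3. *Given $u,v$, write $p,u',v'$, where $u=pu'$, $v=pv'$, and $p$ is as long as possible.*
4. *Do the same with $u=u'p$ and $v=v'p$.*
5. *Given $u$, write $p,u'$, where $u=pu'$ and $p$ is the shortest prefix of minimal total weight. The instruction specifies an integer weight for each letter.*
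6. *Given $u,v,v'$, write $v$ if $u$ is empty and $v'$ otherwise.*

*The program accepts $(s,t)$ if a designated register is empty at the end.*

All instructions are defined on all arguments. Hence a finite case distinction can be programmed by computing every branch and then selecting.

A *matrix code* of dimension $d$ assigns a real $d\times d$ matrix to each letter and the corresponding product to each word. These are the linear representations of weighted automata [18]. Storing a word in the digits of a real number, as in [12], is the special case

$$\mu(a)=\begin{pmatrix}1/B&c(a)/B\\0&1\end{pmatrix},$$

where $c(a)$ is the digit for $a$ in base $B$.

## 3 Capacity of the readout

The VC dimension of $R$ on $X$ is that of the family of sets $\{s\in X:(s,t)\in R\}$, $t\in X$. The argument of [12] applies to readouts as follows.

**Lemma 3** *If $R$ has VC dimension $v$ on $X$, then every logistic readout for $R$ on $X$ has $v^{\Omega(1)}$ neurons, whatever codes are used.*

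Indeed, regard the code of $t$ as additional weights. A readout with $N$ neurons then becomes an architecture with $O(N^2)$ weights, whose VC dimension is polynomial in $N$ [14].

This argument varies one code and keeps the others fixed. More can be obtained by varying all codes together. Call a bipartite graph *free* for $R$ on $X$ if every subset of its edges can be realized: elements of $X$ can be assigned to the vertices so that exactly the edges of this subset join pairs in $R$.

**Lemma 4** *Suppose a graph with $V$ vertices and $E$ edges is free for $R$ on $X$. Then the sign-rank is at least $E/(8V)$. A readout whose activations are piecewise polynomial, with a fixed bound on the degree and the number of pieces, needs $\Omega(\sqrt{E/V})$ neurons, whatever codes are used.*

This is the usual counting of sign patterns [1,19]. The work in Section 5 lies in finding dense free graphs for relations of bounded VC dimension.

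## 4 Inference ability

**Theorem 5** *Fix $\Sigma$ and $A$. Consider a program with $r\ge1$ instructions and any finite set $X$ of terms. All implied constants depend on $\Sigma$ and $A$ only.*

- *The accepted relation has a logistic holistic network on $X$ of size $2^{O(r)}$. Its sign-rank on $X$ is bounded independently of $X$.*
- *Let $\mu$ be a matrix code of dimension $d$, let $u$ be a register, and let $\eta>0$. A logistic encoder and readout of size $2^{O(r)}d^{O(1)}$ compute a matrix $P$ and a number $Q\ne0$ with $\|P/Q-\mu(u)\|\le\eta$, for all inputs in $X\times X$.*
- *If $\Sigma$ contains a binary symbol and two constants, then there are programs with $r$ instructions and sets $X$ for which every logistic readout has size $2^{\Omega(r)}$.*

The main idea can be seen in instruction 3. The encoder adds up one contribution for each position of the word. It consists of the value of the letter, multiplied by the code of the preceding prefix and by a rapidly decreasing factor. When two such sums are subtracted, everything before the first mismatch cancels, and the leading remaining term is a multiple of the code of the common prefix. An inverse matrix then removes this prefix from both words. Each instruction uses up one layer of the code, which causes the factor $2^{O(r)}$.

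The theorem is consistent with the decoding bound. Reading a prescribed node at depth $T$ takes about $T$ instructions. A single instruction can jump deep into a term only to a place singled out by a comparison or by an extremal property. For unification, such jumps suffice.

**Theorem 6** *For every $\Sigma$ and $q\ge1$ there is a number $N$ with the following property. On every finite set of terms, each with at most $q$ occurrences of variables, unifiability has sign-rank at most $N$ and a logistic holistic network of size at most $N$.*

*For unifiable inputs, any matrix code of a fixed dimension of their common instance under a most general unifier can also be computed at bounded size, in the sense of Theorem 5.*

Variables may be repeated and may lie at any depth, and the terms substituted for them may be arbitrarily large. The routines in the proof can be composed, for example to perform a fixed number of resolution steps on clauses with boundedly many literals and variable occurrences.

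Some dependence on $q$ is unavoidable. Consider the $q$ lists of length $q$ that have the constant 1 in one place and distinct variables elsewhere. Lists over $\{0,1\}$ shatter them, so Lemma 3 gives $N\ge q^{\Omega(1)}$ when the alphabet supplies these symbols. Our upper bound on $N$ is far larger, and we have not optimized it.

## 5 Limits for finite-state relations

A relation on words of equal length is *regular* if a finite automaton recognizes it while reading both words in parallel. We consider words in which each position carries a data bit and may also carry a mark. Set

$$\kappa_1=2,\qquad \kappa_{j+1}=2\kappa_j+1.$$

**Definition 7** *Let $\kappa=\kappa_j$. A pair $(x,y)$ belongs to $R_j$ if both of the following hold:*

- *The two words together have exactly $\kappa$ marks, at positions $z_1<\dots<z_\kappa$. The marks with odd index belong to $x$ and those with even index to $y$.*
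- *The data bits of $x$ and $y$ agree throughout the window $[z_1,z_\kappa]$.*

An automaton with $\kappa+2$ states recognizes $R_j$. The relation $R_1$ asks whether the part of $x$ from its mark onwards is consistent with the overlapping part of $y$ up to its mark.

**Theorem 8** *Fix $j\ge1$ and consider $R_j$ on all words of length $n$.*

- *Its VC dimension is bounded independently of $n$.*
- *Its sign-rank is $\Theta(\log^{(j)}n)$ as $n\to\infty$.*
- *Every readout as in Lemma 4 has $\Omega\big(\sqrt{\log^{(j)}n}\,\big)$ neurons, whatever codes are used.*

The upper bound concerns the dimension of the codes, which may be computed by arbitrary maps. The lower bound does not cover logistic readouts, because the known bounds on their sign patterns are too weak for Lemma 4.

The growth rates have a simple explanation. If both encoders knew one common position in the window, constantly many coordinates would suffice: each word would be stored outwards from that position. Neither encoder sees the marks of the other, so each must prepare several candidates. More alternations make agreement easier, but no fixed number makes it possible at constant cost. The upper bound repeatedly replaces positions by lengths of common binary prefixes, a device familiar from deterministic symmetry breaking [7] and from the private interior point problem [5]. The lower bound reverses this step by means of voltage lifts of graphs [11].

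It was shown in [13] that the VC dimension, Forster's method and the rectangle method give only constant lower bounds on sign-rank whenever every product distribution admits a monochromatic rectangle of constant measure. A counting argument there shows that such matrices can nevertheless have large sign-rank. A more recent topological method has been applied to partial matrices [8]. The relation $R_1$ is an explicit total example.

**Proposition 9** *There is a constant $c>0$ such that, for every $n$ and every product distribution on pairs of words of length $n$, the relation $R_1$ is constant on a rectangle of measure at least $c$.*

## 6 Conclusions

The cost of decoding does not rule out symbolic inference on recursive codes. Given unlimited precision and weights adapted to a finite set of terms, the programs of Definition 2 cost a number of neurons that depends on their length alone. Unification with boundedly many variable occurrences is one such program. These are results on representation. They do not say that training finds the weights, and they give no tolerance to a fixed level of noise.

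The boundary of holistic computation is also not described by the VC dimension. Already among regular relations, infinitely many rates of growth lie below the reach of that argument. We do not know a characterization of the regular relations of bounded sign-rank. It is natural to ask whether dense free graphs are the only obstacle, and whether they also exclude logistic readouts of fixed size.

## Appendix

### Proof of Lemma 4

We use Warren's theorem [22] and its variant in [9]. If $M\ge W$, then $M$ polynomials of degree at most $g$ in $W$ real variables take at most $(4egM/W)^W$ sign vectors without zeros, and at most $(8egM/W)^W$ sign vectors in all.

Let the sign-rank be $D$. The inner products along the edges are $E$ quadratic polynomials in $W=DV$ variables, and they take all $2^E$ sign vectors without zeros. Either $E<W$ or $2^{E/W}\le8eE/W$. In both cases $E<8W$.

Now fix a piecewise polynomial readout with $N$ neurons. The sign of its output is determined by the signs of $2^{O(N)}$ polynomials of degree $2^{O(N)}$ in the two codes. To obtain them, run through the neurons and all choices of pieces at earlier neurons, and compare with the breakpoints and, at the output, with zero. The codes of all vertices have at most $W=NV$ coordinates. If $E\ge W$, then $2^E\le(2^{O(N)}E/W)^W$, so $E/W=O(N)$. In either case $E/V=O(N^2)$. □

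### Proof of Theorem 5

**One instruction.** Fix an instruction, finitely many argument tuples, a matrix code $\mu$ of dimension $d$, and $\eta>0$. We construct:

- a matrix code $\mu'$ of dimension at most $10d$ that contains $\mu$ as a diagonal block;
- an arithmetic circuit of size $O(d^3)$ that, without dividing by zero, maps the $\mu'$-values of the arguments to within $\eta$ of the $\mu$-values of the results.

Instructions 1 and 2 are immediate. For instruction 6, add the one-dimensional code $e$ that is zero on every letter. It indicates the empty word, so the result is $e(u)\mu(v)+(1-e(u))\mu(v')$.

For the other instructions, perturb the letter matrices to invertible ones. The perturbed code $\tilde\mu$ can be chosen as close to $\mu$ as we like on the finitely many results. Define the matrix code

$$\lambda(u)=\tilde\mu(u)\oplus(\tilde\mu(u)^{-1})^{\mathsf T}\oplus1 .$$

It suffices to approximate $\lambda(p)$, because $\tilde\mu(u')$ equals $\tilde\mu(p)^{-1}\tilde\mu(u)$ or $\tilde\mu(u)\tilde\mu(p)^{-1}$, and likewise for $v'$. We take $\mu'=\mu\oplus\lambda\oplus\theta$ with $\theta$ as below. Its dimension is $d+3(2d+1)\le10d$.

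For instruction 3, give the letters distinct positive values $c(a)$ and put

$$\theta(a)=\begin{pmatrix}\varepsilon\lambda(a)&c(a)I\\0&I\end{pmatrix}.$$

The upper blocks of $\theta(u)$ are $\varepsilon^{|u|}\lambda(u)$ and

$$S(u)=\sum_{i=1}^{|u|}\varepsilon^{i-1}c(u_i)\,\lambda(u_1\cdots u_{i-1}).$$

The circuit computes

$$\Delta=\big(S(u)-\varepsilon^{|u|}\lambda(u)\big)-\big(S(v)-2\varepsilon^{|v|}\lambda(v)\big).$$

This amounts to appending a letter of value $-1$ to $u$ and one of value $-2$ to $v$. The contributions of the first $|p|$ letters cancel, and the next two letter values differ. Therefore

$$\Delta=\varepsilon^{|p|}\big(\gamma\lambda(p)+O(\varepsilon)\big),\qquad\gamma\ne0 .$$

The last diagonal entry of $\lambda(p)$ is 1. Dividing $\Delta$ by its last diagonal entry thus gives $\lambda(p)+O(\varepsilon)$. One sufficiently small $\varepsilon>0$ serves all the argument tuples.

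For instruction 4, move the block $c(a)I$ to the lower left corner. That block of $\theta(u)$ is then $\sum_i\varepsilon^{|u|-i}c(u_i)\lambda(u_{i+1}\cdots u_{|u|})$, and the same argument applies from the right.

For instruction 5, let $g$ be the weight function and let $K$ exceed the lengths of all arguments. Put

$$\theta(a)=\begin{pmatrix}\varepsilon^{Kg(a)+1}\lambda(a)&I\\0&I\end{pmatrix}.$$

The sum of the two upper blocks of $\theta(u)$ is $\sum\varepsilon^{Kg(p')+|p'|}\lambda(p')$, taken over all prefixes $p'$ of $u$. The exponent has its unique minimum at $p$. Division by the last diagonal entry again gives $\lambda(p)+O(\varepsilon)$.

**The whole program.** We claim that for every $\mu$ and $\eta$ there are a code $\nu$ of dimension at most $10^rd$ and a circuit of size $2^{O(r)}d^3$ with the following property. On $X\times X$, the circuit maps $\nu(w(s))$ and $\nu(w(t))$ to within $\eta$ of the $\mu$-values of all registers.

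For $r=0$ take $\nu=\mu$. Otherwise apply the construction above to the last instruction with accuracy $\eta/2$. Its circuit is defined and continuous near the finitely many exact inputs. It therefore suffices to supply the $\mu'$-values of the earlier registers with some accuracy $\eta'>0$, which the induction hypothesis does. These values also contain the required $\mu$-values of the earlier registers.

**Networks.** Carry a numerator and a denominator for each gate, and bring the outputs to a common denominator. This gives a circuit without divisions, of the same order of size, that computes $P$ and $Q\ne0$. The code $\nu(w(t))$ is computed recursively from the initial context $I$ by

$$f(a,Z_1,\dots,Z_k)=\nu(a)Z_1\cdots Z_k\nu(\bar a).$$

The dependence on the numerical label $a$ is polynomial, by interpolation on $\Sigma$. So encoder and readout are both circuits without divisions of size $2^{O(r)}d^{O(1)}$.

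Multiplications are replaced in the standard way [15]. For the logistic function $\sigma$ and a point $b$ with $\sigma''(b)\ne0$,

$$\frac{\sigma(b+\delta x)-2\sigma(b)+\sigma(b-\delta x)}{\delta^2\sigma''(b)}\longrightarrow x^2\qquad(\delta\to0)$$

uniformly on bounded sets, and $4xy=(x+y)^2-(x-y)^2$. Only finitely many gate evaluations occur on $X\times X$. Hence the outputs of the resulting networks converge to $P$ and $Q$. This proves the second item.

For the first item, take the code $\mu=e$, the designated register, and $\eta=1/4$. Then $(2P-Q)Q$ is positive on accepted pairs and negative on all others, and a sufficiently accurate network preserves these signs. Before the multiplications are replaced, this expression is a polynomial in the two codes whose degree and number of variables are bounded independently of $X$. Expanding it into monomials bounds the sign-rank.

**The lower bound.** We first record some operations that take a bounded number of instructions. Equality is tested by instructions 3, 2 and 6. The first or last letter of a word is identified and removed by comparing with each letter of $A$.

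The *depth* of a word is its number of opening letters minus its number of closing letters. The operation *cut* splits a nonempty word after its shortest nonempty prefix of minimal depth. It is obtained by removing the first letter, applying instruction 5, and restoring the letter. Applied to $w(t_1)w(t_2)$, it separates the two terms.

Thus $O(\ell)$ instructions follow an address, given as a list $s$ of $\ell$ bits, in a complete binary tree $t$ with $2^\ell$ leaves, and test the constant found there. The trees shatter all $2^\ell$ addresses. Lemma 3 gives the third item. □

### Proof of Theorem 6

By Theorem 5, it suffices to give a program whose length depends only on $\Sigma$ and $q$.

**The first disagreement.** For $m\ge1$, an *$m$-pair* is a pair of words of the form

$$u=c_0\,w(s_1)\,c_1\cdots w(s_m)\,c_m,\qquad v=c_0\,w(t_1)\,c_1\cdots w(t_m)\,c_m,$$

where the $c_i$ are arbitrary words and the terms $s_i,t_i$ have different root symbols. The bracket words of two distinct terms form an $m$-pair: the $(s_i,t_i)$ are the subterms at the topmost positions where the symbols differ.

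A *reduction* removes the longest common prefix and then the longest common suffix. It next cuts both words and keeps the left parts.

The words $w(s_i)$ and $w(t_i)$ differ in their first letters and in their last letters. So exactly $c_0$ and $c_m$ are removed. Bracket words of terms have depth zero, so corresponding points of the remaining $c_i$, including their endpoints, have equal depth in the two words. A point strictly inside $w(s_i)$ or $w(t_i)$ has greater depth than the end of that factor and cannot be the cut point. Hence the two words are cut at corresponding points.

If $m=1$, the cut is at the end, and the result is $(w(s_1),w(t_1))$. If $m\ge2$, the end has the same depth as the beginning of $w(s_m)$. The cut then lies in some $c_i$ with $1\le i<m$, and the result is an $i$-pair with the same first disagreement.

Now perform $M\ge1$ reductions. If the last cut discards nothing, we have obtained $(w(s_1),w(t_1))$. Otherwise the original pair had more than $M$ disagreements.

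**Substitution.** To find the last occurrence of a variable $\xi$, use instruction 5 with weight $-1$ on $\bar\xi$ and weight zero elsewhere. The resulting prefix is empty exactly when $\xi$ does not occur. Otherwise it ends in $\xi\bar\xi$, which we remove and replace by the desired word. If $\xi$ occurs at most $M$ times and does not occur in the substituted term, then $M$ repetitions replace all occurrences.

**Unification.** We run Robinson's algorithm [17] for $2q+1$ rounds, numbered from zero. Put $M_0=2q$ and $M_{i+1}=M_i^2$. At the start of round $i$, the two current terms have at most $M_i$ variable occurrences in total. The round proceeds as follows.

1. If the terms are equal, accept and return this term.
2. Perform $M_i$ reductions, and reject if the last cut discards anything. This is correct because in unifiable terms every disagreement has a variable on one side, so there are at most $M_i$ disagreements.
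3. We now have the first disagreement. Reject if neither side is a variable, or if a variable on one side occurs in the other side.
4. Otherwise substitute the other side for the variable in both terms.

Each substitution eliminates a variable and leaves at most $M_i^2$ occurrences. There are at most $2q$ variables, so the algorithm stops within the allotted rounds. On acceptance it returns the common instance under a most general unifier. All repetitions and case distinctions are bounded in terms of $\Sigma$ and $q$, so they can be written as a program. □

### Proof of Theorem 8

Write $\kappa=\kappa_j$. A word with the wrong number of marks is related to nothing.

**VC dimension.** Fix $v$ words $x$ and count the subsets that a word $y$ can accept.

Let $j\ge2$. Then $\kappa$ is odd, and both ends of the window belong to $x$. The marks of $y$ can lie in at most $(2v\kappa+1)^\kappa$ ways relative to the marks of the fixed words. All accepted windows contain the first mark of $y$, so two of them cover the union $U$ of all accepted windows. The corresponding two words determine the data of $y$ on $U$. A word is accepted exactly if its marks alternate correctly with those of $y$, its window lies in $U$, and it agrees with these data on its window. So at most $1+v^2(2v\kappa+1)^\kappa$ subsets occur.

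Let $j=1$, and let $x^\circ$ be an accepted word with leftmost mark. A word $x$ is accepted exactly if $z_1(x^\circ)\le z_1(x)<z_2$ and the first disagreement of $x$ and $x^\circ$ from $z_1(x)$ onwards, if there is one, comes after $z_2$. The subset is determined by $x^\circ$ and by the place of $z_2$ among $2v$ numbers.

In both cases the number of subsets is polynomial in $v$, independently of $n$. This proves the first item.

**Schedules.** A *schedule* of order $\kappa$ on $n$ positions is a bipartite graph $G$ with a set of marks in $\{1,\dots,n\}$ at each vertex, subject to two conditions:

- Along each edge $e$, the marks of the endpoints alternate as in Definition 7, at positions $z_1(e)<\dots<z_\kappa(e)$.
- For each position $p$, the graph $G_p$ of edges with $z_1(e)\le p\le z_\kappa(e)$ is a forest.

A schedule of order $\kappa_j$ is free for $R_j$. To see this, choose any set of edges to be accepted. Since $G_p$ is a forest, we can choose the $p$-th data bits of all vertices so that they agree along the accepted edges of $G_p$ and differ along its other edges. Doing this for every $p$ realizes the chosen set.

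**A dense schedule of order 2.** Identify the positions with $\{0,1\}^m$ in lexicographic order. Each side has one vertex for each position, marked there. For all words $a,b$ of total length $m-1$, join the left vertex $a0b$ to the right vertex $a1b$. There are $2^{m+1}$ vertices and $m2^{m-1}$ edges, so the ratio of edges to vertices is $m/4$.

If such an edge lies in $G_p$, then $a$ is a prefix of $p$. Suppose $G_p$ has a cycle, and choose an edge on it with shortest $a$. One endpoint of this edge differs from $p$ in the bit after $a$. Any edge of $G_p$ at that endpoint has a prefix of length at most $|a|$. The chosen edge is the only one there with length exactly $|a|$, and the cycle has none with smaller length. So this endpoint has only one edge on the cycle, a contradiction.

**From order $\kappa$ to order $2\kappa+1$.** Let $G$ be a schedule on $n\ge2$ positions with edge set $\mathcal E$, where $1\le|\mathcal E|\le n^2$. Let $\Gamma=\mathbb F_2^{\mathcal E}$, with basis vectors $\mathbf 1_e$. Consider the complete ordered tree whose leaves are the sequences in $\Gamma^{n+1}$. The new positions are the events of its depth-first traversal: an opening and a closing position for each inner node, and one position for each leaf.

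The new vertices are the pairs $(v,\omega)$ of an old vertex and a leaf. For each old edge $e=vv'$ and each leaf $\omega$, join $(v,\omega)$ to $(v',\omega')$, where $\omega'$ arises from $\omega$ by adding $\mathbf 1_e$ to entry number $z_\kappa(e)+1$. The new graph $G'$ covers $G$ and has the same ratio of edges to vertices.

For each mark $z$ of $v$, give $(v,\omega)$ two marks, at the opening and the closing position of the ancestor of $\omega$ at depth $z$. On the side that does not own the last mark $z_\kappa$, also mark the position of $\omega$.

The two leaves of an edge have the same ancestors down to depth $z_\kappa(e)$. Its marks therefore consist of $\kappa$ nested openings, one leaf, and $\kappa$ closings, and their owners alternate correctly. Its window is the interval of the common ancestor at depth $z_1(e)$.

It remains to check the forest condition. A window that contains an opening or closing position also contains all leaves below that node. So it suffices to consider a leaf $p$. An edge above $e$ belongs to $G'_p$ exactly if its leaves agree with $p$ in the first $z_1(e)$ entries.

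Suppose $G'_p$ has a cycle. Let $\delta$ be the least length of the longest common prefix of $p$ and a leaf on the cycle. Call the vertices that attain it *outer*. Every edge of the cycle changes entry $z_\kappa(e)+1$, so $z_\kappa(e)\ge\delta$. An edge at an outer vertex also satisfies $z_1(e)\le\delta$, and hence projects into the forest $G_\delta$. Since $G'$ covers $G$, consecutive edges of the cycle have distinct projections.

If all vertices are outer, the projection is a closed walk without backtracking in a forest, which is impossible. Otherwise take an arc of the cycle with at least one interior vertex, whose interior vertices are outer and whose ends are not. It projects to a walk without backtracking in $G_\delta$, so its projected edges are distinct. Its first edge changes entry $\delta+1$. The total change of this entry along the arc is therefore a nonempty sum of distinct basis vectors, which is nonzero. But both ends agree with $p$ in that entry. This contradiction shows that $G'$ is a schedule.

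**The lower bounds.** The tree has $\Lambda\le2^{n^2(n+1)}$ leaves and at most $3\Lambda\le2^{n^5}$ positions. After padding to $n'=2^{n^5}$ positions, the number of edges is $|\mathcal E|\Lambda\le n'^2$, so the construction can be repeated.

Put $n_1=2^m$ and $n_{i+1}=2^{n_i^5}$. We obtain a schedule of order $\kappa_j$ on $n_j$ positions, with edge-to-vertex ratio $m/4$ and $\log^{(j)}n_j=O(m)$. For a given large $n$, take the largest $m$ with $n_j\le n$ and pad. Then $m=\Omega(\log^{(j)}n)$, and Lemma 4 gives both lower bounds.

**Comparisons.** For the upper bound, call a test $\alpha(x)\le\beta(y)$ between integers a *comparison*. Suppose the matrix $M_1$ has the required nonzero signs where the test holds, and $M_0$ has them where it fails. For small $\varepsilon>0$, the matrix

$$\varepsilon^{2\alpha(x)}M_1(x,y)+\varepsilon^{2\beta(y)+1}M_0(x,y)$$

has the required signs in both cases. Its rank is at most the sum of the two ranks. A bounded number of comparisons therefore costs only a constant factor. In particular, we may assume that the marks are correct in number and alternate correctly.

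**A common position suffices.** Suppose that $x$ and $y$ each determine a position, and that on the pair considered both equal $c\in[z_1,z_\kappa]$. With $x_i$ denoting the data bits, put

$$L(x)=\sum_{i\le c}x_i\varepsilon^{c-i},\qquad L'(x)=\sum_{i\ge c}x_i\varepsilon^{i-c},$$

and likewise for $y$. Define

$$T=1-\varepsilon^{-2(c-z_1)-1}\big(L(x)-L(y)\big)^2-\varepsilon^{-2(z_\kappa-c)-1}\big(L'(x)-L'(y)\big)^2. \tag{1}$$

If the data agree on the window, then $T=1-O(\varepsilon)$. Otherwise $T\to-\infty$ as $\varepsilon\to0$. Each scale factor is computed from the word that owns the mark involved, using its own value of $c$. Hence $T$ has rank at most 7.

**Narrowing the choice.** We claim that a bounded number of comparisons divides the pairs into cases of the following kind. In each case there are nonnegative integers $\alpha(x)<\beta(y)$ of size $O(\log^{(j-1)}n)$, where $\log^{(0)}n=n$, and maps $\phi_x,\phi_y$ determined by the respective words, such that

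$$\phi_x(\gamma)=\phi_y(\gamma)\in(z_1,z_\kappa]\qquad\text{for all integers }\gamma\in(\alpha,\beta].$$

The claim concerns only alternating marks in $\{0,\dots,n\}$, and we prove it by induction on $j$. For $j=1$, take $\alpha=z_1$, $\beta=z_2$ and the identity maps.

Let $\kappa=2\tau+1$ with $\tau=\kappa_{j-1}\ge2$. Write positions with $\lceil\log_2(n+1)\rceil$ bits. For $1\le i\le2\tau-1$, let $d_i$ be the length of the longest common prefix of $z_i$ and $z_{i+2}$. The number $d_i$ is determined by $x$ for odd $i$ and by $y$ for even $i$, so consecutive $d_i$ can be compared.

If $d_i=d_{i+1}$ for some $i$, the two prefixes coincide because the intervals overlap. This prefix, followed by a one and then zeros, is a position in $(z_i,z_{i+2}]$ that both words determine. Take $\alpha=0$, $\beta=1$ and constant maps.

Otherwise, note that $d_i\ge\min(d_{i-1},d_{i+1})$ for interior $i$, because $z_i$ and $z_{i+2}$ both share that many bits with $z_{i+1}$. So the sequence first strictly increases and then strictly decreases, where either part may be absent. At least one of the following cases holds.

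- $d_1<\dots<d_\tau$. The positions $z_2,\dots,z_{\tau+2}$ share their first $d_1+1$ bits, and $z_1$ precedes every number with these bits. For $\gamma\in(d_1,d_\tau]$, take the first $\gamma$ bits of $z_\tau$ and append zeros. The result lies in $(z_1,z_\tau]$. Both words determine it, since $z_\tau$ and $z_{\tau+1}$ share $d_\tau$ bits and have different owners.
- $d_{2\tau-1}<\dots<d_\tau$. For $\gamma\in(d_{2\tau-1},d_\tau]$, append ones instead. By the mirrored argument, the result lies in $[z_\tau,z_\kappa)$, and again both words determine it.

In either case we have $\tau$ alternately owned increasing numbers of size $O(\log n)$, the first of them determined by $x$. Apply the induction hypothesis to them and compose the maps. This proves the claim.

**The upper bound.** Within one case, write $\alpha$ and $\beta$ with $H=O(\log^{(j)}n)$ bits $\alpha_\ell,\beta_\ell$, most significant first. For each $\ell$, let each word take the first $\ell-1$ bits of its own number, append a one and then zeros, and apply its map $\phi$, extended arbitrarily where necessary. Let $T_\ell$ be the matrix (1) for these positions, with $\varepsilon$ fixed and sufficiently small.

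At the first index where $\alpha$ and $\beta$ differ, we have $\alpha_\ell=0$ and $\beta_\ell=1$. There both words form the same number in $(\alpha,\beta]$, so $T_\ell$ has the correct nonzero sign. In

$$\sum_{\ell=1}^{H}\eta^{\ell}(1-\alpha_\ell)\beta_\ell\,T_\ell$$

all earlier terms vanish, and the later ones are negligible for small $\eta>0$. This matrix has the correct signs and rank at most $7H$. Combining the boundedly many cases gives sign-rank $O(\log^{(j)}n)$. □

### Proof of Proposition 9

If, on either side, the words without exactly one mark have probability at least $1/2$, they give a rejected rectangle of measure at least $1/2$. Otherwise condition both sides on having one mark, which loses at most a factor 4. Let $p$ be a median of $z_1$.

If $z_2\le p$ has probability at least $1/2$, then the rectangle $\{z_1\ge p\}\times\{z_2\le p\}$ is rejected and has conditional measure at least $1/4$.

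Otherwise $\{z_1\le p\}\times\{z_2>p\}$ has conditional measure at least $1/4$. On this rectangle $p$ is a common position, so (1) gives sign-rank at most 7. By [3], a matrix of sign-rank $D$ has a monochromatic rectangle of measure $2^{-O(D)}$ under every product distribution. This yields the required constant. □
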